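# MANY TEAMS, ONE EXPONENT: WHAT IT COSTS TO CERTIFY INDEPENDENT UPGRADES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Upgrading $n$ agents separately creates $2^n$ possible teams. We determine the exponential growth rate of the number of episodes needed to certify that none is much worse than the old team. Each agent's permitted change is described by a finite channel from a fixed finite list. Episodes are independent and reveal only a return in $[0,1]$. For a fixed tolerance below $1/2$, and a fixed decision gap and confidence, the optimal worst-case budget is $\exp(\sum_iE_i+o(n))$, even for adaptive evaluators. The exponent $E_i$ depends on agent $i$ alone and is the derivative of a complex interpolation norm. It is at least the channel's Shannon capacity, with equality when tests can force every channel output. For total-variation bounds with exposure $p$, we identify it through a planar obstacle problem and bound the error uniformly over all exposure vectors. Exhaustive testing can then be beaten by an exponential factor exactly when $p<1/2$. For every fixed $0<p<1/2$, each sufficient complete low-order design has exponentially more configurations than an optimal evaluator uses episodes.

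## 1 INTRODUCTION

Many agents can each change slightly and still hide one bad combination. An operator who allows every mixture of old and new versions must rule out all such combinations. Anonymous (2027) showed that bounded policy changes define an exact class of value tables, and determined the error of pairwise extrapolation in that class. That error grows with the team. The cost of the best possible evaluation was left open.

The answer can change abruptly. Suppose each action distribution moves by at most $.01$ in total variation. With a horizon of 68 rounds, all teams can be certified from $c^n$ episodes for some $c<2$. With 69 rounds, a constant fraction of all $2^n$ teams must be tested, even if each test returns an exact mean. Our question is: *given only a bound on how each agent changes, how many episodes does the best evaluator need?*

Our main theorem answers this at the exponential scale for every finite channel description of the change. The cost is a product of single-agent factors. This is so although the optimal estimator may combine agents arbitrarily, and although the evaluator may choose tests adaptively. The proof places an estimator's bias and variance at the two ends of a complex interpolation scale. Interpolation duality makes the intermediate norms exactly multiplicative, and their derivative at the bias end gives the cost.

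The formula separates kinds of access. At exposure $.02$, the optimal number of independent episodes grows at a rate between $2^{.141n}$ and $2^{.224n}$. A sufficient complete low-order design has at least about $2^{.242n}$ configurations. Replaying the simulator's randomness lowers the optimal cost to about $2^{.02n}$.

## 2 Problem and the contract model

A *contract* consists of a finite set $\mathcal B$ of test modes, a subset $\mathcal X\subseteq\mathcal B$ of deployable versions containing the old version $0$, and a stochastic matrix $V$ from $\mathcal B$ to a finite alphabet $\mathcal Y$. Let $W$ be the rows of $V$ indexed by $\mathcal X$. A team's contract is the tensor product of its agents' contracts, and we use the same letters for it. The admissible value tables and gains are

$$F(b)=\sum_yV(b,y)u(y),\quad 0\le u\le1,\qquad D(x)=F(x)-F(0).\tag{1}$$

The payoff $u$ is unknown and otherwise unrestricted. Three examples show what (1) covers. Each has $\mathcal B=\mathcal X=\{0,1\}$ unless stated otherwise.

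**Bounded total variation.** The symbol equals the version with probability $p$ and is blank otherwise. This is the *activation class*. By Theorem 1 of Anonymous (2027), it is exactly the set of value tables of cooperative processes with horizon $H$ and per-decision distances at most $d_i$, where $p_i=1-(1-d_i)^H$.

**Episode gates.** The symbol says whether the old policy or the candidate runs. The rows of $W$ are $(1,0)$ and $(1-\lambda,\lambda)$. A harness that can bypass the gate adds the test mode $(0,1)$.

**Bounded likelihood ratios.** Suppose $1/\ell\le\pi^1/\pi^0\le\ell$ at every history, with $\ell>1$. Then $R^x=(\ell\pi^x-\pi^{1-x})/(\ell-1)$ is an action kernel, and $\pi^x=(\ell R^x+R^{1-x})/(\ell+1)$. Draw the $H$ mixture labels in advance and use them as the symbol. Conditioning on all symbols gives (1). Conversely, agents that play their labels realize every $u$.

An episode at test $b$ returns a fresh draw from an unknown law on $[0,1]$ with mean $F(b)$. Throughout, fix

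$$0<\gamma\le\varepsilon<\tfrac12,\qquad0<\alpha<\tfrac12.$$

An evaluator may be randomized and adaptive. It is *valid* if it approves with probability at most $\alpha$ whenever $\min_xD(x)<-\varepsilon$, and with probability at least $1-\alpha$ whenever $\min_xD(x)\ge-\varepsilon+\gamma$. Let $N^*$ be the least positive episode budget of a valid evaluator. Logarithms are natural.

## 3 What one agent determines

A linear estimator replaces $W$ by a matrix $M=KV$, where $K\in\mathbb C^{\mathcal X\times\mathcal B}$ holds weights on the tests. On the space of such matrices define

$$\|M\|_0=\max_x\sum_y|M(x,y)|,\qquad
\|M\|_1=\inf_{KV=M,\ Q}\ \max_x\Big(\sum_b\frac{|K(x,b)|^2}{Q(b)}\Big)^{1/2},\tag{2}$$

where $Q$ ranges over positive probability vectors on $\mathcal B$. The first norm measures bias. The second measures sampling error when tests are drawn from $Q$. Put

$$\Gamma_\eta=\min\{\|M\|_1:\|W-M\|_0\le\eta\}.$$

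**Theorem 1** (Finite-team bounds)**.** *For every contract and every $0<\nu<(1-2\varepsilon)/4$,*

$$\tfrac12(1-2\alpha)^2\nu^3\,\Gamma_{2\varepsilon+4\nu}^2\le N^*\le O\big(\gamma^{-2}\Gamma_{\gamma/4}^2\log(|\mathcal X|/\alpha)\big).$$

*A nonadaptive evaluator attains the upper bound.*

The upper bound uses signed importance weights. The dual problem supplies a random hidden failure that every test has difficulty detecting. Appendix A gives both arguments.

The quantity $\Gamma_\eta$ is still an optimization over the whole team. To reduce it to one agent, call $\mathbf M(z)$ a *family* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic inside. For $0<\theta<1$, Calderón's interpolation norm is

$$\|M\|_\theta=\inf_{\mathbf M(\theta)=M}\ \sup_{t\in\mathbb R}\max\{\|\mathbf M(it)\|_0,\ \|\mathbf M(1+it)\|_1\}.$$

Define the *certification exponent* of a contract by

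$$\Lambda(\theta)=\log\|W\|_\theta,\qquad E=\lim_{\theta\downarrow0}\frac{2\Lambda(\theta)}{\theta}.\tag{3}$$

**Theorem 2** (Exact certification exponent)**.** *The limit (3) exists and is also the infimum over $\theta$. For teams of $n$ agents whose contracts come from a fixed finite list,*

$$\log N^*=\sum_{i=1}^nE_i+o(n),$$

*where $E_i$ is the exponent of agent $i$'s own contract.*

Both norms in (2), and both dual norms, are submultiplicative. This forces $\Lambda$ to add over agents. A decomposition argument then shows that every fixed bias $\eta<1$ has the same exponential cost (Appendix B). In particular, the exponent does not depend on $\varepsilon$, $\gamma$ or $\alpha$.

## 4 When exhaustive testing can be avoided

Call a version $x$ *isolable* if some $u\in[-1,1]^{\mathcal Y}$ has mean one under $x$ and mean zero under every other version. This is a linear feasibility problem for one agent.

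**Theorem 3** (Exhaustive-testing criterion)**.** *Suppose all agents have the same contract, with $\mathcal B=\mathcal X$ and $m\ge2$ versions. If every version is isolable, then $E=\log m$, and a valid evaluator needs at least $(1-2\alpha)(m^n-1)$ tests even with exact means. Otherwise $E<\log m$.*

Products of isolating payoffs hide a failure at a single team. If one version is not isolable, a separating hyperplane yields a family with a strictly smaller norm (Appendix C).

Gates with $\lambda<1$ and likelihood-ratio bounds at any finite horizon therefore always permit an exponential saving. In both cases the new version's symbol has full support, so a payoff with mean one is identically one. In the activation class, an isolating payoff must equal one on the blank and on the version's own symbol. It must then equal $-(1-p)/p$ on the remaining symbol, which is allowed exactly when $p\ge1/2$.

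**The activation exponent.** Write $E(p)$ for the exponent at exposure $p$. Let $h(q)$ be binary entropy for $q\le1/2$, and $\log2$ for $q\geq1/2$. For $s\in\mathbb C$, put

$$\phi(s)=\log\Big(1-p+p\,\frac{|1+s|+|1-s|}{2}\Big),\qquad\psi(s)=\tfrac12\log(1+|s|^2).$$

**Theorem 4** (All exposure vectors)**.** *For every $n\ge2$ and $(p_1,\dots,p_n)\in[0,1]^n$,*

$$\log N^*=\sum_iE(p_i)+O(\sigma),\qquad\sigma=\log n+\Big(\sum_ip_i\log^2\frac e{p_i}\Big)^{1/2},\tag{4}$$

*with a constant depending only on $\varepsilon,\gamma,\alpha$. Here $E(0)=0$, and $E(p)=\log2$ for $p\ge1/2$. For $0<p<1/2$,*

$$E(p)=2\sup\{a:\text{some subharmonic }g\text{ on }\mathbb C\text{ has }g(1)=0,\ g\le\min(\phi,\psi-a)\},\tag{5}$$

$$h(p)<E(p)\le\min\Big\{h(1.8p),\ \log2-\frac{(1-2p)^2}{64}\Big\}.\tag{6}$$

The error in (4) shrinks with the exposures. With a common exposure $p=p(n)$, it gives $\log N^*\sim nE(p)$ whenever $np\to\infty$. The natural guess for the cost is the entropy $nh(p)$ of the set of active agents, and (6) shows that this guess is too small. Since $\log2-h(p)\le(1-2p)^2\log2$, the saving over exhaustive testing vanishes quadratically at the threshold. Appendix D contains the proof.

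## 5 What richer and poorer access cost

Let $\mathrm{Cap}(W)$ denote Shannon capacity.

**Theorem 5** (Capacity floor)**.** *Every contract has $E\ge\mathrm{Cap}(W)$. Equality holds if every symbol is produced with probability one by some test mode.*

For gates with a bypass and $0<\lambda<1$, this gives the closed form $E=\log(1+\lambda(1-\lambda)^{(1-\lambda)/\lambda})$, which is asymptotic to $\lambda/e$ as $\lambda\to0$.

The activation contract has capacity $p\log2$. That rate is attained under the residual-flag coupling of Anonymous (2027). In this *replay model*, each random tape fixes an unobserved set $C$ containing each agent independently with probability $p_i$. The return on that tape depends only on the versions in $C$. The evaluator may rerun a tape at any configuration and pays for every run.

**Proposition 6** (Replay)**.** *For $n\ge2$ and $\mu=\sum_ip_i$, the optimal replay budget has logarithm $\mu\log2+O(\sqrt\mu+\log n)$.*

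Restricting the order of the tests has the opposite effect. The complete order-$k$ design consists of all teams with at most $k$ upgraded agents.

**Corollary 7** (Low-order designs are too large)**.** *Fix a common exposure $0<p<1/2$. If exact means on the complete order-$k$ design support a valid evaluator, then that design has at least $e^{cn}N^*$ configurations for all large $n$, where $c>0$ depends only on $p$.*

Appendix C proves Theorem 5, and Appendix E proves the other two statements.

## 6 Connections to prior work

Anonymous (2027) introduced the certification problem, the activation class, gates and flag coupling. It also proved the hidden-failure bound for unrestricted tables, whose argument we reuse in Theorem 3. Balachandran (2026) gives matching label bounds for certifying a single model update. Van Doornmalen et al. (2026) show that learning a bounded polynomial of fixed degree $d$ uniformly on the cube takes order $n^{d+1}$ noisy queries. To our knowledge, no earlier result gives the optimal exponential rate for (1).

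Theorem 1 follows the duality between linear estimation and hardest alternatives (Donoho, 1994). Population recovery is its closest relative (Dvir et al., 2012; Moitra & Saks, 2013; Polyanskiy et al., 2017). Those papers estimate an unknown input distribution from channel outputs, and the last two use complex analysis. Here the inputs are chosen and the payoff on outputs is unknown. Our isolating payoff is the bounded unbiased estimator that they use at erasure rates up to one half. The likelihood-ratio decomposition comes from differential privacy (Kairouz et al., 2015).

The analytic tools are classical. The second norm in (2) is a 2-summing norm in Pietsch's factorized form. Interpolation duality is due to Calderón (1964), and its connection with subharmonicity is developed by Coifman et al. (1982). It is known that interpolation preserves cross norms; see Moreno-Cuadrado et al. (2026) for a recent use. Junge & Palazuelos (2015) express Shannon capacity as a derivative of summing norms, and the equality in Theorem 5 is a form of their identity. Ullah (2026) gives tensor asymptotics of $K$-functionals for weighted $\ell^p$ spaces. Comparing a solution with its translates is a standard device for obstacle problems. What we add is the operational formula with its converse for adaptive evaluators, the isolation criterion, and the uniform solution of the activation class.

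## 7 Limitations and conclusion

The results count episodes and do not bound computation. They are worst-case statements for fixed tolerances below $1/2$, with every combination of versions deployable. Known causal structure or trajectory observations can reduce the cost. We have no closed form for $E(p)$ when $0<p<1/2$, and no explicit rate for the $o(n)$ term for general contracts. When total exposure stays bounded, (4) does not determine the leading constant.

Within this model, the exponential cost of a release can be computed one agent at a time. It depends on the test harness as well as on the size of the change. Under total-variation bounds alone, exposure one half is the exact point at which extrapolation stops saving an exponential factor.

## A FULL PROOF OF THE FINITE-TEAM BOUNDS

### A.1 The norms and their duals

Joint convexity of $|k|^2/q$ shows that $\|\cdot\|_1$ has a convex unit ball. Cauchy–Schwarz gives $\|\cdot\|_0\le\|\cdot\|_1$, so both are norms. Also $\|W\|_0=1$ and $\|W\|_1\le|\mathcal X|^{1/2}$.

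Every linear functional has the form $\langle f,KV\rangle=\sum_{x,b}f(x,b)K(x,b)$, where $f=UV^{\mathsf T}$ for some $U\in\mathbb C^{\mathcal X\times\mathcal Y}$. In particular, $\langle f,W\rangle=\sum_xf(x,x)$. The dual norms are

$$\|f\|_0^*=\min_{UV^{\mathsf T}=f}\sum_x\max_y|U(x,y)|,\tag{7}$$

$$\|f\|_1^*=\max_Q\sum_x\Big(\sum_bQ(b)|f(x,b)|^2\Big)^{1/2}=\inf_P\max_b\Big(\sum_x\frac{|f(x,b)|^2}{P(x)}\Big)^{1/2}.\tag{8}$$

Here $Q$ ranges over all probability vectors on $\mathcal B$, and $P$ over positive probability vectors on $\mathcal X$. Equation (7) is Hahn–Banach, and the first equality in (8) is Cauchy–Schwarz. For the second, use $(\sum_x\sqrt{c_x})^2=\inf_P\sum_xc_x/P(x)$. The resulting objective is linear in $Q$ and convex in $P$, so the minimax theorem applies.

For $t>0$, duality between a sum and an intersection of normed spaces gives

$$\omega(t):=\min_M\big(\|W-M\|_0+t\|M\|_1\big)=\max\{|\langle f,W\rangle|:\|f\|_0^*\le1,\ \|f\|_1^*\le t\}.\tag{9}$$

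Taking real parts increases none of these four norms.

### A.2 The evaluator

Write $\Gamma=\Gamma_{\gamma/4}$. Choose real $K$ and a law $Q$ with $\|W-KV\|_0\le\gamma/4$ and $\sum_bK(x,b)^2/Q(b)\le2\Gamma^2$ for all $x$. Draw $b\sim Q$, observe the return $G$, and form

$$Z_x=\tfrac12+\frac{K(x,b)}{Q(b)}\big(G-\tfrac12\big).$$

Its mean is $\frac12+\sum_y(KV)(x,y)(u(y)-\frac12)$, which is within $\gamma/8$ of $F(x)$. Its variance is at most $\Gamma^2/2$.

Average over blocks of $\lceil128\Gamma^2/\gamma^2\rceil$ episodes and take the median of $\lceil8\log(|\mathcal X|/\alpha)\rceil$ blocks. By Chebyshev's and Hoeffding's inequalities, all values are estimated within $\gamma/4$ with probability at least $1-\alpha$. Approving when every estimated gain is at least $-\varepsilon+\gamma/2$ is then valid.

### A.3 The hidden failure

Let $\eta=2\varepsilon+4\nu$ and $t=1/\Gamma_\eta$. If $t>\nu/2$, the claimed bound is below one, so assume $t\le\nu/2$.

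Every $M$ has either $\|W-M\|_0>\eta$ or $t\|M\|_1\ge1$. Hence $\omega(t)\ge\eta$. By (7)–(9), there are a real $f=UV^{\mathsf T}$ and a law $P$ such that, with $m_x=\max_y|U(x,y)|$,

$$\sum_xm_x\le1,\qquad\sum_xf(x,x)\ge\eta,\qquad\sum_x\frac{f(x,b)^2}{P(x)}\le2t^2\quad\text{for all }b.$$

Discard rows with $m_x=0$. Put $u_x=U(x,\cdot)/m_x$ and $g_x=Vu_x$, so that $|u_x|\le1$. Cauchy–Schwarz gives $|\sum_xf(x,0)|\le\sqrt2t\le\nu$. Therefore

$$\sum_xm_x\big(g_x(x)-g_x(0)\big)\ge2\varepsilon+3\nu.$$

Each difference is at most two. The set $\mathcal G=\{x:g_x(x)-g_x(0)>2\varepsilon+2\nu\}$ thus has $\sum_{\mathcal G}m_x\ge\nu/2$.

Draw $x\in\mathcal G$ with probability proportional to $m_x^2/P(x)$. By Cauchy–Schwarz the normalizing constant is at least $\nu^2/4$. Consequently

$$\mathbb E_x\,g_x(b)^2\le8t^2/\nu^2\quad\text{for every test }b.\tag{10}$$

World $x$ has payoff $(1-(1-\nu)u_x)/2$ and Bernoulli returns. Its gain at $x$ is below $-(1-\nu)(\varepsilon+\nu)<-\varepsilon$. The null world has Bernoulli$(1/2)$ returns and must be approved. One episode at $b$ has relative entropy

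$$-\tfrac12\log\big(1-(1-\nu)^2g_x(b)^2\big)\le g_x(b)^2/(2\nu)$$

from the null world to world $x$.

Under the null, the law of the chosen tests does not depend on $x$. The chain rule and (10) bound the average relative entropy of an $N$-episode transcript by $4Nt^2/\nu^3$. Validity and Pinsker's inequality make it at least $2(1-2\alpha)^2$. This proves Theorem 1. □

## B FULL PROOF OF THE EXPONENT FORMULA

We use two standard facts about finite-dimensional couples (Bergh & Löfström, 1976, Chapter 4).

- A family bounded by $m_0$ in $\|\cdot\|_0$ on $\operatorname{Re}z=0$, and by $m_1$ in $\|\cdot\|_1$ on $\operatorname{Re}z=1$, has $\|\mathbf M(\theta+it)\|_\theta\le m_0^{1-\theta}m_1^\theta$. In particular, $\|M\|_\theta\le\|M\|_0^{1-\theta}\|M\|_1^\theta$.
- The dual of $\|\cdot\|_\theta$ is exactly the interpolation norm of the two dual norms.

### B.1 Additivity and existence of the limit

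Tensoring the witnesses in (2), (7) and (8) shows that all four norms are submultiplicative. Tensoring families gives $\|W\otimes W'\|_\theta\le\|W\|_\theta\|W'\|_\theta$, and the same inequality for the dual norms.

Choose $f,f'$ of dual $\theta$-norm one that attain the norms of $W,W'$. Then $f\otimes f'$ has dual norm at most one and gives the reverse inequality. Thus, for a team,

$$\log\|W\|_\theta=\sum_i\Lambda_i(\theta).\tag{11}$$

Next let $\theta'<\theta$, and let $\mathbf f$ be a dual family with boundary norms at most one. The function $|\langle\mathbf f(z),W\rangle|$ is at most one on $\operatorname{Re}z=0$ and at most $\|W\|_\theta$ on $\operatorname{Re}z=\theta$. The three-lines theorem and duality give $\Lambda(\theta')\le\theta'\Lambda(\theta)/\theta$.

Finally, $0\le\Lambda(\theta)\le\frac\theta2\log|\mathcal X|$, since $\|\cdot\|_0\le\|\cdot\|_\theta$. The limit (3) therefore exists and equals the infimum.

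### B.2 Every fixed bias has the same cost

**Lemma 8.** *Suppose $\log\|W\|_\theta\ge\theta A$ for all $\theta\in(0,1)$. Suppose also that $\log\|W\|_\tau\le\tau A+B$ for some $\tau\in(0,1)$ and $B\ge1$. Then $\log\Gamma_\eta=A+O_\eta(B/\tau)$ for every $0<\eta<1$.*

*Proof.* Equation (9) and the dual interpolation inequality give $\omega(t)\le t^\tau\|W\|_\tau$. Choose $t$ to make the right side $\eta$. The minimizer in (9) then shows that

$$\log\Gamma_\eta\le A+\frac{B+\log(1/\eta)}{\tau}.$$

This proves the upper bound. It also supplies, for $j\ge1$, matrices with

$$\|W-M_j\|_0\le e^{-j},\qquad\|M_j\|_1\le e^{A+2Bj/\tau}.$$

Let $J\ge4$ be an integer and put $\theta=\tau/(BJ^2)$. Then

$$\|M_{j+1}-M_j\|_\theta\le2e^{-j(1-\theta)+2(j+1)/J^2}e^{\theta A}\le2e^{-j/2}e^{\theta A}.$$

Summing gives $\|W-M_J\|_\theta\le6e^{-J/2}e^{\theta A}$.

Take any $M$ with $\|W-M\|_0\le\eta$. We may assume $\|M\|_1\le e^A$, since otherwise the desired lower bound holds for $M$. Then

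$$\|M_J-M\|_\theta\le(\eta+e^{-J})^{1-\theta}\,2^\theta e^{2/J}\,e^{\theta A}.$$

As $J\to\infty$, the two coefficients of $e^{\theta A}$ sum to $\eta+o(1)$, uniformly in $\theta\le J^{-2}$. Fix $J$, depending only on $\eta$, so that their sum is at most $(1+\eta)/2$. The triangle inequality and $\|M\|_0\le2$ give

$$\frac{1-\eta}{2}e^{\theta A}\le\|M\|_\theta\le2\|M\|_1^\theta.$$

Hence $\log\|M\|_1\ge A-(BJ^2/\tau)\log\frac4{1-\eta}$. □

*Proof of Theorem 2.* Put $A=\frac12\sum_iE_i$ and $\tau=n^{-1/2}$. By (11), the lemma applies with

$$B=1+\tau n\max_i\big(\Lambda_i(\tau)/\tau-E_i/2\big).$$

The list of contracts is finite, so $B/\tau=o(n)$. Apply Theorem 1 with $\nu=(1-2\varepsilon)/8$, noting that $\log|\mathcal X|=O(n)$. □

## C ISOLATION AND CAPACITY

### C.1 Proof of Theorem 3

Suppose every version is isolable. The functional $f(x,b)=\mathbf 1\{b=x\}/m$ has $\|f\|_0^*\le1$, $\|f\|_1^*\le m^{-1/2}$ and $\langle f,W\rangle=1$. Hence $\Lambda(\theta)=\frac\theta2\log m$.

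Products of isolating payoffs also realize $F=\frac12-\frac12\mathbf 1_{\{x\}}$ for every team $x\ne0$. Run an evaluator on the constant table $1/2$. With $N$ exact queries it hits a uniformly chosen $x\neq0$ with probability at most $N/(m^n-1)$. Until then the two transcripts agree, so validity requires this probability to be at least $1-2\alpha$.

Now suppose $x_0$ is not isolable. Separate $\mathbf 1_{\{x_0\}}$ from the compact convex set $W[-1,1]^{\mathcal Y}$. This gives a real row vector $k$ with $k(x_0)=1$ and $\sum_y|(kW)(y)|=1-\delta$, where $\delta>0$. For $0<\kappa\le3/4$, define

$$w(z)=\kappa\big(\tfrac13-\tan^2(\pi z/4)\big).$$

Then $w(2/3)=0$, $w(it)\in[\kappa/3,4\kappa/3]$, and $|w(1+it)|\le4\kappa/3$. Let $K(z)$ be the identity matrix with row $x_0$ replaced by

$$e^{\delta\kappa(1/3-z/2)}\big((1-w(z))\mathbf 1_{\{x_0\}}+w(z)k\big).$$

We have $K(2/3)W=W$ and $\|K(it)W\|_0\le1$. On $\operatorname{Re}z=1$, with uniform $Q$, the squared cost of row $x_0$ in (2) is at most

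$$m\,e^{-\delta\kappa/3}\Big(1+\tfrac{16}9\kappa^2\sum_{x\ne x_0}k(x)^2\Big).\tag{12}$$

This is below $m$ for small $\kappa$. Every other row has squared cost $1/Q(x)$. Moving a little mass from $x_0$ to the other versions makes all squared costs at most some $m'<m$. Thus $E\le3\Lambda(2/3)\le\log m'$. □

For the activation contract with $p<1/2$, take $k=\mathbf 1_{\{x_0\}}-\mathbf 1_{\{1-x_0\}}$, for which $\delta=1-2p$. Modify both rows in this way, keep $Q$ uniform, and put $\kappa=3\delta/32$. Then (12) gives

$$E(p)\le\log2-\delta^2/64.\tag{13}$$

### C.2 Proof of Theorem 5

Let $P$ achieve capacity. Put $L(x,y)=W(x,y)/(PW)(y)$, with $L=0$ where the denominator vanishes. Powers of zero are taken to be zero. Define

$$U_z(x,y)=P(x)L(x,y)^{z/2},\qquad f_z=U_zV^{\mathsf T}.$$

Then $\|f_{it}\|_0^*\le1$. Jensen's inequality gives, for every $b$,

$$\sum_{x:P(x)>0}\frac{|f_{1+it}(x,b)|^2}{P(x)}\le\sum_yV(b,y)\sum_xP(x)L(x,y)\le1.$$

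Thus $\|f_{1+it}\|_1^*\le1$. A second use of Jensen's inequality yields

$$\|W\|_\theta\ge\sum_{x,y}P(x)W(x,y)L(x,y)^{\theta/2}\ge e^{\theta\,\mathrm{Cap}(W)/2}.$$

Suppose now that every symbol can be forced. Fix a positive law $Q$ on $\mathcal Y$, and put

$$q=\frac2{2-\theta},\qquad S=\max_x\sum_yQ(y)^{1-q}W(x,y)^q.$$

The family $Q(y)\big(W(x,y)/Q(y)\big)^{q(1-z/2)}$ equals $W$ at $z=\theta$. Using the forcing modes, its boundary norms are at most $S$ and $S^{1/2}$. Hence $2\Lambda(\theta)/\theta\le(\log S)/(q-1)$.

As $\theta\downarrow0$, the right side tends to $\max_x\mathrm{KL}(W(x,\cdot)\|Q)$. The infimum of this quantity over $Q$ is $\mathrm{Cap}(W)$, by the redundancy–capacity theorem. □

## D FULL PROOF FOR THE ACTIVATION CLASS

At $p=0$ we have $\|W\|_1=1$, so $\Lambda=0$. For $p\ge1/2$, Appendix C.1 gives $\Lambda(\theta)=\frac\theta2\log2$. Assume $0<p\le1/2$ until D.5.

Call $g$ *$a$-admissible* if it is subharmonic on $\mathbb C$ and $g\le\min(\phi,\psi-a)$. Let $a_*$ be the supremum in (5), and put

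$$I(a)=\inf\{-g(1):g\text{ is }a\text{-admissible}\}\ge0.$$

We use the standard gluing, removable-singularity and regularized-supremum properties of subharmonic functions (Ransford, 1995).

The map $K\mapsto KV$ is injective. For the matrices

$$K_s=\tfrac12\begin{pmatrix}1+s&1-s\\1-s&1+s\end{pmatrix},$$

averaging the two row costs shows that uniform $Q$ is optimal in (2). Therefore

$$\|K_sV\|_0=e^{\phi(s)},\qquad\|K_sV\|_1=e^{\psi(s)},\qquad K_1V=W.\tag{14}$$

In particular, $\phi$ is subharmonic and $\phi\le\psi$.

### D.1 Bounds on the obstacle problem

For $0<k\le1/2$,

$$\min_s\big(\psi(s)-k\log|s|\big)=h(k)/2,\tag{15}$$

with equality exactly when $|s|^2=k/(1-k)$. Also $p\log|s|\le\log(1-p+p|s|)\le\phi(s)$. Taking $g_0=p\log|s|$ gives $2a_*\ge h(p)$.

For the upper bound, put $k=1.8p$. If $k\ge1/2$, use $a_*\le\psi(1)$. Otherwise let $g$ be $a$-admissible with $g(1)=0$. Its maximum on $|s|=r$ is convex in $\log r$. This maximum is nonnegative at $r=1$, and at $r=2$ it is at most $(\sqrt5-1)p\le k\log2$. It is therefore at least $k\log r$ for $r<1$. By (15), $2a\le h(k)$. Thus

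$$h(p)\le2a_*\le h(1.8p).\tag{16}$$

**Strictness for $p<1/2$.** The gap $\phi-g_0$ is the sum of the nonnegative terms $\phi-\log(1-p+p|s|)$ and $\log(1-p+p|s|)-g_0$. They vanish together only at $s=\pm1$. Put $z=s^2-1$. Near $z=0$, the identity

$$(|1+s|+|1-s|)^2-4|s|^2=2(1+|z|-|1+z|)$$

bounds the first term below by a multiple of $(\operatorname{Im}z)^2$. The second is at least a multiple of $(|1+z|-1)^2$. Hence $\phi-g_0\ge c|s^2-1|^2$ on each bounded set, for some $c>0$.

Choose an integer $j$ with $(p/(1-p))^j<1/2$. For small $t>0$, set

$$g=g_0+\frac{1-p}{8j}\log\big|1-t(1-s^{2j})^2\big|.$$

On bounded sets the added term is at most $O(t|s^2-1|^2)$. At infinity it is at most $\frac{1-p}2\log|s|+O(1)$, uniformly in $t\le1$. Both $\phi-g_0$ and $\psi-g_0$ grow like $(1-p)\log|s|$. So $g\le\phi$ for small $t$, and $g(1)=0$.

Near the circle $|s|^2=p/(1-p)$ we have $\operatorname{Re}(1-s^{2j})^2>0$, so the added term is at most $-ct$ there. Away from that circle, (15) has fixed positive slack. Hence $\inf(\psi-g)>h(p)/2$ for small $t$, and $2a_*>h(p)$.

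### D.2 Admissible functions bound the interpolation norm below

Take a family $K(z)V$ with value $W$ at $\theta$ and boundary norms at most $R$. Exchanging the two versions in both rows and columns preserves both norms and fixes $W$. After averaging, we may assume $K(z)$ is invariant under this exchange. Away from the zeros of its row sum $m(z)$, it equals $m(z)K_{s(z)}$, with $m(\theta)=s(\theta)=1$.

Let $g$ be $a$-admissible with $g(1)=0$. The function

$$\log|m(z)|+g(s(z))+a\operatorname{Re}z$$

is subharmonic off the isolated zeros of $m$. By (14) it is bounded above, so it extends across them. Its upper limits on both boundary lines are at most $\log R$. The maximum principle for the strip gives $a\theta\le\log R$. Therefore

$$\Lambda(\theta)\ge\theta a_*.\tag{17}$$

### D.3 The reverse comparison

Consider $n$ identical agents, and write $W_n$ for their matrix and $\omega_n$ for (9). If $\|f\|_0^*\le1$ and $\|f\|_1^*\le e^{-na}$, then (14) makes

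$$\frac1n\log\big|\langle f,(K_sV)^{\otimes n}\rangle\big|$$

$a$-admissible. Hence $\omega_n(e^{-na})\le e^{-nI(a)}$.

For $0\le j\le n$, let $M_j$ attain $\omega_n(e^{-j})$. Then $\|M_0\|_\theta\le1$ and

$$\|M_{j+1}-M_j\|_\theta\le2e^{1+\theta j}\omega_n(e^{-j}).$$

Since $\omega_n(e^{-n})\le2^{n/2}e^{-n}$, we also have $\|W_n-M_n\|_\theta\le2$ for $\theta\le1/2$. Add these bounds, use (11), take $n$th roots and let $n\to\infty$. Since $I(0)=0$, this gives

$$\Lambda(\theta)\le\sup_{a\ge0}\big(\theta a-I(a)\big)\qquad(\theta\le1/2).\tag{18}$$

### D.4 Quadratic growth beyond the critical level

All constants in this subsection are absolute.

**Lemma 9.** *For $a_*\le a\le2a_*$, $I(a)\ge cp\,(a/a_*-1)^2$.*

*Proof.* Let $r>0$ be below a small constant. Suppose $g$ is $a$-admissible and $-g(1)\le pr^2/64$. We show that $a-a_*=O(ra_*)$. Choosing $r$ to be a small multiple of $a/a_*-1$ then proves the lemma.

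*Coordinates.* Put $s=\cos\zeta$ and $y=\operatorname{Im}\zeta$. Then

$$\Phi:=\phi(\cos\zeta)=\log(1-p+p\cosh y),\qquad
\rho:=\Delta\Phi=\frac{p\,((1-p)\cosh y+p)}{(1-p+p\cosh y)^2}.$$

We have $\rho(0)=p$ and $|(\log\rho)'|\le3$. The function $\chi=\psi(\cos\zeta)-\Phi$ is nonnegative and 2-Lipschitz. The deficit $d=\Phi-g(\cos\zeta)$ satisfies $d\ge\max(0,a-\chi)$.

*Localization for small $p$.* Let $R=128$. Put $G(t)=\log t+(1-t^2)/2$ for $t\le1$ and $G(t)=0$ for $t\geq1$. We claim that

$$g_1=\phi+4p\,G(|s|/R)$$

is $a$-admissible when $p$ is below a constant $p_0$.

The function $G$ is nonpositive and is $C^1$ at one. On $|s|<R$, the added term has Laplacian at least $-8p/R^2$. On the same disc $\cosh y\le2R$, so for small $p$,

$$\Delta_s\phi=\frac{\rho}{|\sin\zeta|^2}\ge\frac p{8\cosh y}\ge\frac p{16R}=\frac{8p}{R^2}.$$

Thus $g_1$ is subharmonic. On that disc, (15) gives $g_1\le\psi-h(4p)/2+O(p)$. This is at most $\psi-a$ for small $p$, because $a\le h(1.8p)$ by (16). Outside the disc, $\psi-\phi\ge1\ge a$. The claim follows.

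When $p<p_0$, replace $g$ by $\max(g,g_1)$. Then $d=0$ for $|y|\ge Y$, where $\sinh Y=R$.

*Small displacements.* For $v\in\mathbb C$ with $|v|\le r$, define

$$T_v\zeta=\begin{cases}\zeta+v&\text{on }\mathbb C,\text{ if }p\ge p_0,\\ \zeta+v\cos\zeta&\text{on }|y|<Y+2,\text{ if }p<p_0.\end{cases}$$

In both cases there is $\kappa=O(r)$ with

$$(\rho\circ T_v)\,|T_v'|^2\le(1+\kappa)\rho,\qquad\chi\circ T_v\le(1+\kappa)\chi+\kappa p.\tag{19}$$

The first inequality follows from the bound on $(\log\rho)'$. For $p\ge p_0$, the second follows from the Lipschitz bound. For $p<p_0$, we have $|\cos T_v\zeta|\le(1+O(r))|\cos\zeta|$, so $\psi(\cos\zeta)$ grows by a factor at most $1+O(r)$. Both $\Phi$ and its gradient are $O(p)$ on the strip, which gives the second inequality.

Set $d_v=(d\circ T_v)/(1+\kappa)$. When $p<p_0$, it vanishes for $Y+1<|y|<Y+2$, and we extend it by zero. By (19), $\Phi-d_v$ is subharmonic and

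$$d_v\ge\max(0,a'-\chi),\qquad a'=\frac{a-\kappa p}{1+\kappa}.$$

Let $\Phi-d'$ be the upper semicontinuous regularization of $\sup_v(\Phi-d_v)$. It is subharmonic, and $d'$ obeys the same lower bound. Each point of $|\zeta|\le r/2$ is sent to zero by some $T_v$. Hence $d'\le d(0)\le pr^2/64$ on this disc.

*Restoring contact.* Inside that disc, replace $d'$ by $\min(d',p|\zeta|^2/8)$, and call the result $d''$. Nothing changes near the boundary of the disc, and $\Delta(p|\zeta|^2/8)=p/2\le\rho$. So $\Phi-d''$ is subharmonic. Moreover,

$$d''(0)=0,\qquad d''\ge\max(0,\ a'-pr^2-\chi).$$

Take the regularized supremum of $\Phi-d''$ over the maps $\zeta\mapsto\pm\zeta+2\pi j$, $j\in\mathbb Z$. The result is a subharmonic function of $s=\cos\zeta$. It is $(a'-pr^2)$-admissible and vanishes at $s=1$. Thus $a_*\ge a-O(r(a+p))$. By (16), $a+p=O(a_*)$. □

### D.5 Proof of Theorem 4

If $g$ is $a$-admissible and $0\le t\le1$, then $tg+(1-t)\phi$ is $ta$-admissible. Hence $I(a)/a$ is nondecreasing. Lemma 9 then gives $I(a)\ge cpa/(2a_*)$ for $a\ge2a_*$.

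Insert these bounds into (18), and use $a_*=O(p\log(e/p))$. For $\theta\le c'/\log(e/p)$, with $c'$ absolute, we obtain

$$\theta a_*\le\Lambda(\theta)\le\theta a_*+O\big(\theta^2p\log^2(e/p)\big).\tag{20}$$

The left inequality is (17). Letting $\theta\downarrow0$ proves (5). Appendix D.1 and (13) prove (6).

For a team, take $\tau=c''/\sigma$ with a small absolute constant $c''$. Agents with $1/n\le p_i\le1/2$ satisfy (20) at $\tau$, and their error terms sum to $O(1)$. Agents with $p_i\geq1/2$ or $p_i=0$ have no error term.

For a fixed $K$, the norm $\|KV\|_0$ is nondecreasing in $p$, while $\|KV\|_1$ is the same for all $p>0$. So $\Lambda$ is nondecreasing in $p$. Each agent with $0<p_i<1/n$ therefore contributes at most $O(\tau\log n/n)$, and together they contribute $O(1)$.

Lemma 8 now applies with $A=\frac12\sum_iE(p_i)$ and $B=O(1)$. Theorem 1 gives (4). □

## E REPLAY AND LOW-ORDER DESIGNS

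### E.1 Proof of Proposition 6

Let $k=\lceil\mu+\sqrt{8\mu/\gamma}\rceil$. Chebyshev's inequality gives $\Pr(|C|>k)\le\gamma/8$.

On one tape, test each coordinate on $2^k\lceil\log(16n/\gamma)\rceil$ uniformly random pairs of teams that differ only there. If $|C|\le k$, each pair detects a relevant coordinate with probability at least $2^{-k}$. All relevant coordinates are therefore found except with probability $\gamma/16$. If at most $k$ are found, enumerate their settings; otherwise output the zero table.

The output equals the tape's entire return table with probability at least $1-3\gamma/16$. Averaging $O(\gamma^{-2}(n+\log(1/\alpha)))$ independent outputs estimates all values within $\gamma/4$, with probability at least $1-\alpha$. This proves the upper bound.

For the lower bound, fix $0<\nu<1/2-\varepsilon$ and put $k=\mu-\sqrt{\mu/\nu}$, so that $\Pr(|C|\ge k)\ge1-\nu$. Choose a team $x^*$ uniformly. Let the return at $x$ be zero if $|C|\ge k$ and $x$ agrees with $x^*$ on $C$, and $1/2$ otherwise.

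Then $F(x^*)\le\nu/2$. By Markov's inequality, $F(0)\ge(1-\nu)/2$ except for a fraction $2^{-k}/\nu$ of the choices of $x^*$. All other choices have a gain below $-\varepsilon$.

Run the evaluator in the world where every return is $1/2$. Each of its queries would reveal a zero with probability at most $2^{-k}$. Validity requires $1-2\alpha\le(N+1/\nu)2^{-k}$. Together with $N\ge1$, this gives $\log N\ge k\log2-O(1)$. □

### E.2 Proof of Corollary 7

Identify a team with its upgraded set $S$. Include each agent in a random set $T$ independently with probability $2p$. Keep each member of $T$ with probability $1/2$ to form $C$, which then has the activation law. Use the conditional payoff

$$\tfrac12-\tfrac12(-1)^{|C\setminus S|}\Pr(|T|>k\mid C).$$

It lies in $[0,1]$ and depends only on $C$ and $S\cap C$. Given $T$, the sign has mean $\mathbf 1\{T\subseteq S\}$. Hence

$$F(S)=\tfrac12-\tfrac12\Pr(|T|>k,\ T\subseteq S).$$

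This table equals $1/2$ on the order-$k$ design, and its full-team gain is $-\frac12\Pr(|T|>k)$. A valid evaluator therefore needs $k\ge(2p-o(1))n$. The design then has at least $\exp(nh(2p)-o(n))$ configurations.

By (6), $E(p)<h(2p)$: use the first upper bound for $p\le1/4$ and the second for $p>1/4$. Theorem 4 completes the proof. □
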